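\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\av}[1]{\left\langle #1\right\rangle_t}

\begin{document}

\title{Minimal variance and extremal moments of transmitted power in dissipative ergodic structures invariant under time reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a structure described by the Gaussian orthogonal ensemble and probed by negligibly coupled antennas, Rozhkov, Fyodorov and Weaver expressed the first two moments of the transmitted power as threefold integrals depending on the strength of every loss channel. We prove sharp inequalities for these integrals in which the individual strengths no longer appear. At a given finite mean power, and also at a given initial decay rate, uniform damping is the unique loss mechanism of least relative variance. This holds for any number of dampers of any strength and comes with an explicit remainder. At a given decay rate both moments are smallest for uniform damping. When the dimensionless rate exceeds one (for the mean) or three (for the mean square), they are bounded above by rational functions of it, with equality for ideally coupled dampers.
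\end{abstract}

\maketitle

\section{Introduction}

The power transmitted between two points of a reverberant body fluctuates strongly with frequency. Its relative variance is easy to measure, and ultrasonic experiments found it to be smaller than a simple modal theory predicts \cite{Lobkis}. Rozhkov, Fyodorov and Weaver \cite{RFW} calculated the mean and the mean square of the power in random matrix theory, using the supersymmetry method \cite{VWZ,Efetov}. They suggested that a few strong dampers on a uniformly absorbing background could account for the deficit. Their formulas require the coupling constants of all dampers, and they pointed out that these are not readily measured.

Much is known about related quantities. Threefold integrals for cross section fluctuations go back to Davis and Boos\'e \cite{Davis}. Exact distributions have since been obtained for off-diagonal scattering amplitudes and cross sections \cite{Kumar}, and characteristic functions for the real and imaginary parts of off-diagonal reaction matrix entries with uniform absorption \cite{Fedeli}; see Ref.~\cite{Review} for a review. The dependence of such integrals on the channels has been studied numerically and by expansion in the inverse total loss \cite{Verbaarschot,Kohnes}. Calculations and measurements also show that localized losses make the energy decay slower than exponential \cite{Decay}. We are not aware of a result that orders arbitrary loss mechanisms by the variance they produce.

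The goal of this work is to supply such a result, valid at every strength of the damping. We find the least relative variance compatible with a given mean power, and the extreme values of both moments at a given decay rate. We quote two formulas: the integrals of Ref.~\cite{RFW}, whose supersymmetric derivation we do not repeat, and Efetov's evaluation of the spectral form factor. The general tools are standard. They are the Fortuin--Kasteleyn--Ginibre (FKG) inequality \cite{FKG}, integration by parts as used for Selberg integrals \cite{Aomoto}, and the single crossing argument of reliability theory \cite{Barlow}.

Section II states the results and prepares the integrals. Section III gives a differential inequality for the energy decay. In Section IV we use it to bound the relative variance, and compare the bound with the values tabulated in Ref.~\cite{RFW}. Upper bounds are derived in Section V, and Section VI concludes.

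\section{Integrals for mean and mean squared power}

\subsection{The system. Statement of results}

Let $G=[E+i\varepsilon-H+i\Gamma]^{-1}$, where $H$ is an $N\times N$ matrix from the Gaussian orthogonal ensemble (GOE) and the diagonal matrix $\Gamma\ge0$ describes $M$ dampers. The transmitted power is $T=|G_{ij}|^2$, with $i\ne j$ two undamped sites. Let $\nu>0$ be the mean eigenvalue density at $E$, and put $\epsilon=2\pi\nu N\varepsilon$. According to Ref.~\cite{RFW}, the moments $m_k=\overline{T^k}/(\pi\nu)^{2k}$, $k=1,2$, are given for $N\to\infty$ by
\begin{equation}
m_k=\int_1^\infty\! d\lambda_1\int_1^\infty\! d\lambda_2\int_{-1}^1\! d\lambda\,
\frac{(1-\lambda^2)\,F_k\,\Pi}{(\lambda_1^2+\lambda_2^2+\lambda^2-2\lambda\lambda_1\lambda_2-1)^2},
\label{mk}
\end{equation}
where
\begin{gather*}
F_1=1-\lambda^2-\lambda_1^2-\lambda_2^2+2\lambda_1^2\lambda_2^2,\qquad
F_2=2\left(1-\lambda_1^2-\lambda_2^2-2\lambda\lambda_1\lambda_2+3\lambda_1^2\lambda_2^2\right)^2,\\
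\Pi=e^{-\epsilon(\lambda_1\lambda_2-\lambda)}\prod_{c=1}^M
\frac{g_c+\lambda}{\sqrt{g_c^2+2g_c\lambda_1\lambda_2+\lambda_1^2+\lambda_2^2-1}}.
\end{gather*}
From now on Eq.~(\ref{mk}) defines $m_1$ and $m_2$. The number $M\ge0$, the couplings $1\le g_c<\infty$ and the uniform damping $\epsilon\ge0$ are arbitrary, except that $M=\epsilon=0$ is excluded. We write
\[
\tau_c=\frac{2}{g_c+1}\in(0,1],\qquad
\sigma=\epsilon+\frac12\sum_c\tau_c,\qquad
\kappa=\frac{2}{m_1},\qquad V=\frac{m_2}{m_1^2}-1.
\]
Here $V$ is the relative variance. As shown below, $\sigma$ is the initial logarithmic decay rate of the energy, and $\kappa$ is the uniform damping that would give the same mean power. A damper is called ideal if $\tau_c=1$.

The GOE form factor, with Heisenberg time $t=2$, is
\begin{equation}
K(t)=\begin{cases}
t-\frac t2\ln(1+t),&t\le2,\\[2pt]
2-\frac t2\ln\frac{t+1}{t-1}=1-\sum_{n\ge1}\frac{t^{-2n}}{2n+1},&t\ge2.
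\end{cases}
\label{K}
\end{equation}
It increases from $0$ to $1$. Hence the function
\begin{equation}
R(\kappa)=1+\frac6\kappa+\frac1\kappa\int_0^\infty\Big(2+\frac{u^2}2\Big)K(u/\kappa)\,e^{-u}\,du
\label{R}
\end{equation}
is strictly decreasing. It is the relative variance for uniform damping, known in another form from Refs.~\cite{Lobkis,RFW}.

\begin{theorem}
Suppose that $m_1<\infty$. Then $\kappa\le\sigma$ and
\begin{equation}
V\ \ge\ R(\kappa)+\frac13\Big(\frac\sigma\kappa-1\Big).
\label{main}
\end{equation}
If $M=0$, then $\kappa=\sigma$ and $V=R(\sigma)$. If $M\ge1$, then $\kappa<\sigma$ and $V>R(\kappa)>R(\sigma)$.
\end{theorem}

\begin{theorem}
One always has $m_1\ge2/\sigma$ and $m_2\ge4(1+R(\sigma))/\sigma^2$, with equality for $M=0$. Moreover,
\begin{align}
m_1&\le\frac{4\sigma}{(2\sigma+1)(\sigma-1)}&&\text{if }\sigma>1,\label{up1}\\
m_2&\le\frac{16\sigma\,(2\sigma^2-3\sigma+3)}{(4\sigma^2-1)(\sigma-1)(\sigma-2)(\sigma-3)}&&\text{if }\sigma>3.\label{up2}
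\end{align}
These are equalities when $\epsilon=0$ and there are $M=2\sigma$ ideal dampers.
\end{theorem}

\subsection{Basic definitions and identities}

We pass to the variables of Ref.~\cite{VWZ},
\[
1+2x_{1,2}=\lambda_1\lambda_2\pm\sqrt{(\lambda_1^2-1)(\lambda_2^2-1)},\qquad \lambda=1-2s,
\]
with $x_1\ge x_2\ge0$ and $0\le s\le1$. The map is two-to-one. Put $x_0=-s$ and, for a function $\varphi$ of one variable,
\[
[\varphi]=\varphi(x_1)+\varphi(x_2)-2\varphi(x_0).
\]
Let $p_n=[x^n]$, $t=p_1=\lambda_1\lambda_2-\lambda$ and $f=p_1+p_2$. Substitution in Eq.~(\ref{mk}) gives
\begin{equation}
m_1=2\int f\,\Pi\,d\mu,\qquad m_2=2\int(2f+t^2)^2\,\Pi\,d\mu,
\label{m12}
\end{equation}
where
\begin{gather*}
d\mu=\frac{s(1-s)(x_1-x_2)\,dx_1dx_2ds}{2\sqrt{x_1x_2(1+x_1)(1+x_2)}\,(x_1+s)^2(x_2+s)^2},\\
\Pi=e^{-\epsilon t}\prod_c\Pi_{\tau_c},\qquad
\Pi_\tau=\frac{1-\tau s}{\sqrt{(1+\tau x_1)(1+\tau x_2)}}=e^{-\frac12[\ln(1+\tau x)]}.
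\end{gather*}

The variable $t$ is the dimensionless time. On a surface of constant $t$ we use the coordinates
\[
x_{1,2}=\tfrac12ta(1\pm v),\qquad s=\tfrac12t(1-a),
\]
which range over the rectangle $(1-2/t)_+<a<1$, $0<v<1$. Here and below $y_\pm=\max(\pm y,0)$. In these coordinates
\begin{equation}
f=t(1+\xi),\qquad \xi=\frac{p_2}{t}=\frac t2\,(a^2v^2+2a-1),
\label{xi}
\end{equation}
and $d\mu=dt\,d\mu_t$, with
\begin{equation}
d\mu_t=\frac{\Pi_1}{t}\,dP,\qquad
dP=\frac{2a(1-a)\,v\,da\,dv}{\sqrt{1-v^2}\,(1-a^2v^2)^2}.
\label{P}
\end{equation}
We regard $P$ as a measure on the whole unit square and set $\Pi_1=0$ where $s>1$. Its marginal density in $a$ is
\[
\frac{a}{1+a}+\frac{\arcsin a}{(1+a)\sqrt{1-a^2}}.
\]
The two terms integrate to $1-\ln2$ and $\ln 2$, so $P$ is a probability measure.

We write $\av{\Xi}=\int\Xi\,d\mu_t$; this average is not normalized. Efetov's evaluation of the GOE two-level correlation function \cite{Efetov} states, after Fourier transformation, that
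\begin{equation}
t^2\av{1}=K(t).
\label{efetov}
\end{equation}
In particular $K(t)/t=\int\Pi_1dP$ decreases, and therefore
\begin{equation}
\int_0^tK(u)\,du\ge\tfrac12\,tK(t).
\label{intK}
\end{equation}

Consider the vector fields $L_n=\sum_{i=0}^2x_i^{n+1}(1+x_i)\,\partial/\partial x_i$, $n\ge0$. Their divergences with respect to $\mu$ are computed in Appendix A:
\begin{equation}
d_n=\frac n2\,(p_n+p_{n+1})+\frac12\sum_{\substack{k,l\ge1\\ k+l\in\{n,n+1\}}}p_kp_l .
\label{div}
\end{equation}
Thus $d_0=0$ and $d_1=(f+t^2)/2$. The local flow of $L_n$ moves each $x_i$ by the same increasing map, which fixes $-1$ and $0$. It therefore preserves the integration domain. Apply this flow as a change of variables in $\int\chi(t)\,\Xi\,d\mu$, where $\chi$ is a test function on $(0,\infty)$ and $\Xi$ is smooth on the closed domain. Differentiating along the flow gives
\begin{equation}
\frac{d}{dt}\av{\Xi\,L_nt}=\av{L_n\Xi+\Xi\,d_n},\qquad L_nt=p_{n+1}+p_{n+2}.
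\label{ward}
\end{equation}
Limits at $t=0$ are read off from Eq.~(\ref{P}).

Taking $\Xi=1$ and $n=0,1$, we find
\begin{equation}
\av{f}=1,\qquad \av{p_2+p_3}=\frac t2+\frac12\int_0^tK(u)\,du .
\label{norm}
\end{equation}
So $f\,d\mu_t$ is a probability measure. Since $L_0f=f+2(p_2+p_3)$, the function $\Phi(t)=\av{f^2}$ satisfies
\begin{equation}
\Phi(0)=0,\qquad\Phi'(t)=1+t+\int_0^tK(u)\,du .
\label{Phi}
\end{equation}
Finally, $\xi$ is proportional to $t$, and $\Pi_1=1-t/2+O(t^2)$. The first order in $t$ of the identity $\int(1+\xi)\Pi_1dP=1$ then gives
\begin{equation}
\int\xi\,dP=t/2 .
\label{meanxi}
\end{equation}

\subsection{Correlation inequality}

Fix $t$, and call a function increasing if it is nondecreasing in both $a$ and $v$. If $\varphi$ is smooth and convex on $(-1,\infty)$, then $[\varphi]$ is increasing, because
\[
\partial_v[\varphi]=\tfrac{ta}2\{\varphi'(x_1)-\varphi'(x_2)\},\qquad
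\partial_a[\varphi]=\tfrac t2\{(1+v)\varphi'(x_1)+(1-v)\varphi'(x_2)-2\varphi'(x_0)\}.
\]
In particular $f$, $\Pi_\tau$ and $\Pi$ are increasing. The product $\Pi\,\Pi_1$, extended by zero, is increasing on the whole unit square.

We use the following form of the FKG inequality \cite{FKG}. Let a probability measure on an open rectangle have a smooth positive density $\rho$ with $\partial_a\partial_v\ln\rho\ge0$. Then two increasing functions, one bounded and one integrable, have nonnegative covariance.

The density of $P$ satisfies this condition, since its only mixed factor is $(1-a^2v^2)^{-2}$. The only mixed factor of $\Pi_1$ is $(1-\alpha^2v^2)^{-1/2}$, where $\alpha=ta/(2+ta)$ increases with $a$, so $\Pi_1$ satisfies it as well. Also
\[
\partial_a\partial_v\ln f=2t^3av(1-s)/f^2\ge0 .
\]
Hence the FKG inequality holds for $dP$, for the normalized $d\mu_t$, and for $f\,d\mu_t$.

We shall also need two signs, verified in Appendix A:
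\begin{equation}
J_k(t)=\av{\Big[\frac{x^k}{1+x}\Big]}\ge0,\qquad k=2,4.
\label{J}
\end{equation}
For even $k$ and $0\le u\le1$, comparison of the three terms shows that
\begin{equation}
\Big[\frac{x^k}{1+ux}\Big]\ge\Big[\frac{x^k}{1+x}\Big].
\label{even}
\end{equation}
Since $\tau x-\ln(1+\tau x)=\int_0^\tau ux^2(1+ux)^{-1}du$, Eqs.~(\ref{J}) and (\ref{even}) give $\av{\ln\Pi+\sigma t}\ge0$. By Jensen's inequality and Eq.~(\ref{efetov}),
\begin{equation}
t^2\av{\Pi}\ge K(t)\,e^{-\sigma t}.
\label{C0}
\end{equation}

\subsection{Special case of uniform damping}

For $M=0$ we have $\Pi=e^{-\epsilon t}$, and Eq.~(\ref{norm}) gives $m_1=2/\epsilon$. By Eqs.~(\ref{efetov}) and (\ref{Phi}), the second moment equals
\begin{equation}
m_2^{\rm u}(\epsilon)=2\int_0^\infty(4\Phi+4t^2+t^2K)\,e^{-\epsilon t}dt
=\frac8{\epsilon^2}+\frac{24}{\epsilon^3}+\int_0^\infty\Big(\frac8{\epsilon^2}+2t^2\Big)K\,e^{-\epsilon t}dt .
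\label{uniform}
\end{equation}
Thus $\kappa=\sigma=\epsilon$ and $V=R(\epsilon)$. This proves Theorem 1 for $M=0$. In Sections III and IV we assume $M\ge1$.

\section{Decay of the mean energy}

The normalized mean square response in the time domain is
\[
C(t)=\av{f\,\Pi},\qquad m_1=2\int_0^\infty C(t)\,dt .
\]
Put $\Lambda=\ln C+\sigma t$. Since $\Pi=1-\sigma t+O(t^2)$ uniformly, $\Lambda=O(t^2)$ at the origin, and $\sigma$ is indeed the initial decay rate. We now show that for all $t>0$
\begin{equation}
t\Lambda'-\Lambda>\eta\,t\Lambda'\qquad\text{whenever}\quad 0\le\eta\le\frac{2}{3(t+2)}.
\label{decay}
\end{equation}

Equation (\ref{ward}) with $n=0$ and $\Xi=\Pi$ reads
\begin{equation}
C'=-\epsilon C-\sum_c\frac{\tau_c}2\av{\Pi\Big[\frac{x(1+x)}{1+\tau_cx}\Big]} .
\label{flux}
\end{equation}
The bracket is nonnegative, so $C$ decreases.

The weights $x_1/t$, $x_2/t$, $2s/t$ define a probability distribution on the points $x_1,x_2,x_0$. Its mean is $\xi$, so $-1<\xi\le t$ inside the domain. Jensen's inequality gives $[x\varphi(x)]\le t\,\varphi(\xi)$ for concave $\varphi$. We apply this to $(1+x)/(1+\tau x)$ and to $j(\tau x)$, where
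\[
j(y)=1-\frac{\ln(1+y)}y=\int_0^1\frac{uy\,du}{1+uy}.
\]
Both functions are concave for $x>-1$. With $z(y)=y/(1+y)$, the first one turns Eq.~(\ref{flux}) into
\[
C\Lambda'=C'+\sigma C\ \ge\ \sum_c\frac{\tau_c}2\av{f\,\Pi\,z(\tau_c\xi)} .
\]
For the second, note that $\ln\Pi+\sigma t=\frac12\sum_c\tau_c[x\,j(\tau_cx)]$. Also $C\ln C\le\av{f\,\Pi\ln\Pi}$, because $f\,d\mu_t$ is a probability measure. Therefore
\[
C\Lambda\ \le\ t\sum_c\frac{\tau_c}2\av{f\,\Pi\,j(\tau_c\xi)} .
\]
To obtain Eq.~(\ref{decay}) it is thus enough to prove, for $0<\tau\le1$, that
\begin{equation}
\int\Pi\,\Pi_1\,(1+\xi)\,\{(1-\eta)z(\tau\xi)-j(\tau\xi)\}\,dP>0 .
\label{onechannel}
\end{equation}

We have $z-j=zk$, where $k(y)=\int_0^1(1-u)(1+uy)^{-1}du$. If $\xi\ge0$, then $(1+\xi)z(\tau\xi)\ge\tau\xi$. Jensen's inequality gives $k(y)\ge3/(2y+6)$, and so
\[
k(\tau\xi)-\eta\ \ge\ \beta=\frac3{2(t+3)}-\frac2{3(t+2)}=\frac{5t+6}{6(t+2)(t+3)} .
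\]
If $\xi<0$, then $\tau\xi\le(1+\xi)z(\tau\xi)<0$ and $0<k(\tau\xi)-\eta\le1$. The integral in Eq.~(\ref{onechannel}) is therefore at least
\begin{equation}
\tau\int\Pi\,\Pi_1\,(\beta\xi_+-\xi_-)\,dP .
\label{signed}
\end{equation}

For $t\ge4$ the domain lies in $a>1/2$, where $\xi>0$, and the integral (\ref{signed}) is positive. For $t<4$ we have $\beta>1/12$. On $a\le1/2$, Eq.~(\ref{P}) bounds the marginal density of $P$ by $2a(1-a)/(1-a^2)^2\le2a$. Since $\xi_-\le t(\frac12-a)_+$, it follows that
\[
\int\xi_-\,dP\le t\int_0^{1/2}\Big(\frac12-a\Big)2a\,da=\frac t{24}.
\]
On the other hand, $\int\xi_+dP\ge t/2$ by Eq.~(\ref{meanxi}). So $\beta\xi_+-\xi_-$ is an increasing function of positive $P$-mean, and the FKG inequality for $P$ shows that (\ref{signed}) is positive. This proves Eq.~(\ref{decay}).

The case $\eta=0$ says that $\Lambda/t$ increases strictly from zero. Hence $C>e^{-\sigma t}$ and $m_1>2/\sigma$, that is, $\kappa<\sigma$.

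Suppose that $m_1<\infty$, and put $D=C-e^{-\kappa t}$. By the definition of $\kappa$, $\int_0^\infty D\,dt=0$. The sign of $D$ is that of $\Lambda/t-(\sigma-\kappa)$, so it changes exactly once, from negative to positive, at some time $t_*$. Consequently
\begin{equation}
\int_0^\infty wD\,dt=\int_0^\infty\{w(t)-w(t_*)\}D\,dt\ge0
\label{cross}
\end{equation}
for every nondecreasing $w$ for which the integral converges.

\section{Relative variance}

We may assume $m_2<\infty$, since Eq.~(\ref{main}) is trivial otherwise. Equation (\ref{m12}) gives $m_2\ge8\int t^2C\,dt$, and $C$ decreases, so $t^3C\to0$. This justifies the integrations by parts below. All $t$-integrals without limits run over $(0,\infty)$.

\subsection{Reduction to the decay curve}

The ratio $(2f+t^2)^2/f$ of the two integrands in Eq.~(\ref{m12}) is not increasing where $f$ is small. We therefore split off a part of the numerator. Put $b=\min(t,|t-2|)$, so that $b^2=t^2-4(t-1)_+$. Then
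\[
(2f+t^2)^2=fU+4t^2(t-1)_+,\qquad U=4f+4t^2+\frac{t^2b^2}f .
\]
Equation (\ref{xi}) and $a>(1-2/t)_+$ give $2f\ge t|t-2|\ge tb$. Hence $\partial U/\partial f\ge0$, and $U$ is increasing. The FKG inequality for $f\,d\mu_t$ yields
\[
\av{fU\Pi}\ge W(t)\,C(t),\qquad W=\av{fU}=4\Phi+4t^2+b^2K .
\]
For the remaining term we use Eq.~(\ref{C0}). Thus
\[
\frac{m_2}2\ge\int WC\,dt+4\int(t-1)_+K\,e^{-\sigma t}dt .
\]
For uniform damping this relation is an equality. Subtracting it, written for the damping $\kappa$, we get
\[
\frac{m_2-m_2^{\rm u}(\kappa)}2\ge\int WD\,dt-4\int(t-1)_+K\,(e^{-\kappa t}-e^{-\sigma t})\,dt .
\]

By Eq.~(\ref{Phi}),
\[
(W-4t-6t^2)'=4\int_0^tK(u)\,du+(b^2K)'.
\]
The last term is nonnegative outside $1<t<2$. Inside this interval it is at least $-2K$, while the first term is at least $2K$ by Eq.~(\ref{intK}). So $W-4t-6t^2$ is nondecreasing, and Eq.~(\ref{cross}) applies to it. We also have $K\le1$ and $e^{-\kappa t}-e^{-\sigma t}\le(\sigma-\kappa)te^{-\kappa t}$. We arrive at
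\begin{equation}
\frac{m_2-m_2^{\rm u}(\kappa)}2\ \ge\ \int(4t+6t^2)D\,dt-\frac{\sigma-\kappa}{\kappa^3}\,4(2+\kappa)e^{-\kappa}.
\label{balance}
\end{equation}
It remains to show that the first term outweighs the second.

\subsection{Performing the $t$-integration}

Let $Y=Ce^{\kappa t}$. Since $Y\ln Y-Y+1\ge0$, Eq.~(\ref{decay}) gives
\[
tY'-Y+1=Y(t\Lambda'-\Lambda)+Y\ln Y-Y+1\ \ge\ \frac{2t}{3(t+2)}\,Y\Lambda' .
\]
After multiplication by $e^{-\kappa t}$ this becomes
\[
tD'+(\kappa t-1)D\ \ge\ \frac{2t}{3(t+2)}\,(C'+\sigma C).
\]
We multiply by $(4+6t)/\kappa+18/\kappa^2$ and integrate. On the left we integrate by parts and use $\int D\,dt=0$. The result is
\begin{equation}
\int(4t+6t^2)D\,dt\ \ge\ \frac1{\kappa^2}\int\psi\,(C'+\sigma C)\,dt,\qquad
\psi(t)=4\kappa t+\Big(12-\frac{16\kappa}3\Big)\frac t{t+2}.
\label{gain}
\end{equation}

Note that $C'+\sigma C=C\Lambda'>0$. Let $\phi\le\psi$ be smooth, increasing and concave, with $\phi(0)=0$. Then $\sigma\phi-\phi'$ is nondecreasing, and Eq.~(\ref{cross}) gives
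\[
\int\psi\,(C'+\sigma C)\,dt\ge\int(\sigma\phi-\phi')\,C\,dt
\ge\int(\sigma\phi-\phi')\,e^{-\kappa t}dt=\frac{\sigma-\kappa}{\kappa}\,A,
\]
where $A=\kappa\int\phi\,e^{-\kappa t}dt$. Since $V-R(\kappa)=\kappa^2\{m_2-m_2^{\rm u}(\kappa)\}/4$, Eqs.~(\ref{balance}) and (\ref{gain}) combine to
\begin{equation}
V-R(\kappa)\ \ge\ \frac12\Big(\frac\sigma\kappa-1\Big)\big\{A-4(2+\kappa)e^{-\kappa}\big\}.
\label{last}
\end{equation}

If $\kappa\le9/4$, we take $\phi=\psi$. The Cauchy--Schwarz inequality gives
\[
\kappa\int\frac{t}{t+2}\,e^{-\kappa t}dt\ \ge\ \frac{\big(\kappa\int te^{-\kappa t}dt\big)^2}{\kappa\int t(t+2)e^{-\kappa t}dt}=\frac1{2(1+\kappa)},
\]
so $A\ge(10+4\kappa/3)/(1+\kappa)$. The function $(1+\kappa)(2+\kappa)e^{-\kappa}$ has its maximum at $\kappa=(\sqrt5-1)/2$, where it equals $2.28\ldots<7/3$. The expression in braces in Eq.~(\ref{last}) is therefore at least $(2+4\kappa)/(3+3\kappa)\ge2/3$.

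If $\kappa>9/4$, we use $t/(t+2)\le t/2$ and take $\phi=(4\kappa/3+6)t$. Then $A=4/3+6/\kappa$. The function $\kappa(2+\kappa)e^{-\kappa}$ has its maximum at $\kappa=\sqrt2$, where it equals $1.17\ldots<3/2$. The expression in braces is now at least $4/3$.

In both cases Eq.~(\ref{main}) follows. This completes the proof of Theorem 1.

\subsection{Comparison with tabulated values}

The form factor satisfies $K(t)\ge t/(1+t)$. For $t\le2$ this is the inequality $J_2\ge0$ of Appendix A, and for $t\ge2$ it follows from the series in Eq.~(\ref{K}). Inserting it in Eq.~(\ref{R}) and applying Jensen's inequality to $1/(\sigma+u)$, we obtain from Theorem 1 the elementary estimate
\begin{equation}
V\ \ge\ 1+\frac6\sigma+\frac2{\sigma(\sigma+2)}+\frac3{\sigma(\sigma+4)} .
\label{elementary}
\end{equation}

\begin{table}[htbp]
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$M$&$g$&$\epsilon$&$\sigma$&bound (\ref{elementary})&tabulated $V$\\
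\hline\hline
1&1&1&3/2&5.74&6.801\\
1&2&1&4/3&6.37&6.809\\
1&5&1&7/6&7.18&6.784\\
4&10&1&15/11&6.24&6.134\\
6&9&0.5&11/10&7.57&8.611\\
\hline
\end{tabular}
\caption{The lower bound, rounded down, and the values listed as exact in the second table of the e-print version of Ref.~\cite{RFW}. Here $\sigma$ is the exact initial decay rate, whereas that table lists a fitted one.}
\end{table}

Table I compares this estimate with the numerical evaluations of Eq.~(\ref{mk}) on which the explanation proposed in Ref.~\cite{RFW} was based. The third and fourth entries lie below the bound, so they cannot be accurate values of the integrals. In these two cases the reduction of the variance relative to the modal theory was overstated.

\section{Upper bounds for the moments}

The lower bounds in Theorem 2 follow from Theorem 1 and $m_2=m_1^2(1+V)$. If $m_1=\infty$ they are trivial, since then $m_2\ge8\int t^2C\,dt=\infty$ as well.

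For the upper bounds write $I(\Xi)=\int\Xi\,\Pi\,d\mu$. We have
\[
-L_n\ln\Pi=\sigma p_{n+1}+\Theta_{n+2},\qquad
\Theta_k=\epsilon\,p_k+\sum_c\frac{\tau_c(1-\tau_c)}2\Big[\frac{x^k}{1+\tau_cx}\Big].
\]
If $\epsilon=0$ and all dampers are ideal, then $\Theta_k=0$.

Let $\Xi$ be a polynomial that is nonnegative and increasing at each $t$. We claim that $\av{\Xi\,\Pi\,\Theta_k}\ge0$ for $2\le k\le5$. For odd $k$ we have $\Theta_k\ge0$ pointwise. For $k=2,4$, Eq.~(\ref{even}) bounds $\Theta_k$ below by a nonnegative multiple of $[x^k/(1+x)]$. This function is increasing, because the second derivatives of $x^2/(1+x)$ and $x^4/(1+x)$ are
\[
\frac{2}{(1+x)^3}>0\qquad\text{and}\qquad\frac{2x^2(3x^2+8x+6)}{(1+x)^3}\ge0 .
\]
The claim now follows from Eq.~(\ref{J}) and the FKG inequality for $\mu_t$.

At large $t$ we have $\av{1}\le t^{-2}$ and $\Pi=O(t^{-\sigma})$. For $\epsilon=0$ the latter holds because $x_1\ge(t-2)/2$ and $M/2\ge\sigma$. We may therefore integrate Eq.~(\ref{ward}), with $\Xi\,\Pi$ in place of $\Xi$, over all $t$, provided that $\deg\Xi+n<\sigma$. For $0\le n\le3$ this gives
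\begin{equation}
\sigma I(\Xi\,p_{n+1})\ \le\ I(L_n\Xi+\Xi\,d_n)+\delta_{n0}\,\Xi(0),
\label{wardineq}
\end{equation}
with equality when $\epsilon=0$ and all dampers are ideal.

Let $\sigma>1$. The choices $(\Xi,n)=(1,0)$, $(t,0)$ and $(1,1)$ give
\[
\sigma I(t)\le1,\qquad \sigma I(t^2)\le I(f),\qquad 2\sigma I(p_2)\le I(f)+I(t^2).
\]
Since $f=t+p_2$, it follows that $\big(\sigma-\frac12-\frac1{2\sigma}\big)I(f)\le1$. As $m_1=2I(f)$, this is Eq.~(\ref{up1}).

Now let $\sigma>3$. Define polynomials $h_k$ by
\[
h(y)=\frac{1+ys}{\sqrt{(1-yx_1)(1-yx_2)}}=\sum_{k\ge0}h_ky^k .
\]
They are nonnegative. They are also increasing, because
\[
\partial_vh=\frac{y^2ta(x_1-x_2)\,h}{4(1-yx_1)(1-yx_2)},\qquad
\partial_ah=\frac{y^2t\,h}{4(1+ys)}\Big\{\frac{(1+v)(x_1+s)}{1-yx_1}+\frac{(1-v)(x_2+s)}{1-yx_2}\Big\}
\]
have nonnegative Taylor coefficients in $y$. Put $u_{kl}=I(h_kh_l)$. From $h_1=t/2$ and $h_2=(t^2+2p_2)/8$ we get $2f+t^2=4h_1+8h_2$, and hence
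\begin{equation}
m_2=32\,(u_{11}+4u_{21}+4u_{22}).
\label{m2u}
\end{equation}

For $k\ge1$ and $k+l\le4$, sum Eq.~(\ref{wardineq}) over $0\le n<k$, with $\Xi=h_{k-1-n}h_l$. The three sums that arise are evaluated in Eqs.~(\ref{s1})--(\ref{s3}) of Appendix A. They give
\begin{align*}
2\sigma u_{10}&\le1,&(2\sigma+1)u_{11}&\le2u_{20}+u_{10},\\
4(\sigma-1)u_{20}&\le2u_{10},&(4\sigma-3)u_{21}&\le2u_{11}+3u_{30}+2u_{20},\\
6(\sigma-2)u_{30}&\le8u_{20},&(6\sigma-11)u_{31}&\le8u_{21}+4u_{40}+3u_{30},\\
8(\sigma-3)u_{40}&\le18u_{30},&(4\sigma-2)u_{22}&\le3u_{21}+2u_{31}+4u_{40}+3u_{30}.
\end{align*}
All coefficients are positive, so we may substitute successively, first down the left column and then down the right one. With $Q=(2\sigma+1)(\sigma-1)(\sigma-2)(\sigma-3)$ we find
\[
u_{11}\le\frac{(\sigma-2)(\sigma-3)}{2Q},\qquad
u_{21}\le\frac{\sigma-3}{2Q},\qquad
u_{31}\le\frac1Q,\qquad
u_{22}\le\frac{7\sigma-3}{4(2\sigma-1)Q}.
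\]
Inserting these in Eq.~(\ref{m2u}) gives Eq.~(\ref{up2}). For ideal dampers with $\epsilon=0$ every step is an equality. This completes the proof of Theorem 2.

\section{Conclusions}

For the GOE moments (\ref{mk}), the curve $V=R(2/m_1)$ is the exact lower boundary of all attainable pairs of mean power and relative variance. Only uniform damping reaches it. Localizing any part of the losses raises the relative variance, whether the comparison is made at equal mean power or at equal initial decay rate. A measured value below $R(\sigma)$ therefore cannot be explained within this model by any choice of dampers, and this can be tested without knowing their number or strength.

At strong damping the two theorems together give
\[
1+\frac6\sigma<V\le1+\frac9\sigma+O(\sigma^{-2}),
\]
uniformly over all loss mechanisms. The upper estimate combines the largest $m_2$ with the smallest $m_1$, and we do not claim that it is sharp. Ideal dampers give $V=1+7/\sigma+O(\sigma^{-2})$. We have shown that they maximize each moment in the ranges of Theorem 2, and we leave open whether they also maximize $V$.

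\appendix
\section{Evaluation of the auxiliary expressions}

\emph{Divergences.} Put $(w_1,w_2,w_0)=(1,1,-2)$. The density of $\mu$ is proportional to
\[
\prod_i|x_i(1+x_i)|^{-w_i/2}\prod_{i<k}|x_i-x_k|^{w_iw_k}.
\]
Let $Z(x)=x^{n+1}(1+x)$. Denote by $Z_{ik}$ its divided difference at $x_i$ and $x_k$, with $Z_{ii}=Z'(x_i)$. Since $w_i+w_i^2=2$,
\[
d_n=\sum_i\Big\{Z'(x_i)-\frac{w_i}2(1+2x_i)x_i^n\Big\}+\sum_{i<k}w_iw_kZ_{ik}
=\frac n2\,[x^n(1+x)]+\frac12\sum_{i,k}w_iw_kZ_{ik}.
\]
Expanding the divided differences and using $p_0=0$ gives Eq.~(\ref{div}).

\emph{The signs in Eq.~(\ref{J}).} At fixed $a$ and $v$ we have $t\,\partial_t\Pi_1=-\frac12[x/(1+x)]\,\Pi_1$. The function $\Pi_1$, extended by zero, is Lipschitz in $t$. Differentiating $K/t=\int\Pi_1dP$ and using $x^2/(1+x)=x-x/(1+x)$, we obtain
\[
J_2=K/t+2(K/t)'.
\]
For $t\ge2$ this equals $(t-2)K/t^2+2K'/t\ge0$. For $t\le2$,
\[
J_2=\frac t{1+t}-\frac12\ln(1+t),\qquad J_2'=\frac{1-t}{2(1+t)^2}.
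\]
Since $J_2(0)=0$ and $J_2(2)=\frac23-\frac12\ln3>0$, we have $J_2\ge0$ here as well.

Next, $[x^4/(1+x)]=[x^2/(1+x)]+(p_2+p_3)-2f+2t$. By Eqs.~(\ref{efetov}) and (\ref{norm}),
\[
J_4=J_2+\frac t2+\frac12\int_0^tK(u)\,du-2+\frac{2K}t .
\]
For $t\le2$ we have $J_4(0)=0$ and $2J_4'=K-t(1-t)/(1+t)^2$. This is nonnegative because $K\ge t-t^2/2$. For $t\ge2$, Eq.~(\ref{intK}) gives
\[
J_4\ge-1+K\Big(\frac t4+\frac2t\Big)\ge-1+\sqrt2\,(2-\ln3)>0 .
\]

\emph{The sums used in Section V.} Let $p(y)=\sum_{n\ge1}p_ny^n=2yh'/h$. Comparing coefficients in $p\,h=2yh'$ gives
\begin{equation}
\sum_{n<k}h_{k-1-n}\,p_{n+1}=2k\,h_k .
\label{s1}
\end{equation}
The field $\mathcal L_y=\sum_ny^nL_n$ has components $x_i(1+x_i)/(1-yx_i)$. Hence
\begin{equation}
\mathcal L_y\ln h(\omega)=\frac\omega2\Big[\frac{x(1+x)}{(1-yx)(1-\omega x)}\Big].
\label{Lh}
\end{equation}
Setting $\omega=y$ and using Eq.~(\ref{div}), we find
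\[
\Big(\mathcal L_y+\sum_ny^nd_n\Big)h(y)
=h\,\Big\{\Big(1+\frac1y\Big)\Big(\frac{p^2}2+yp'\Big)-\frac py\Big\}
=2(y\partial_y)^2h+2yh''.
\]
The coefficient of $y^{k-1}$ is
\begin{equation}
\sum_{n<k}(L_n+d_n)\,h_{k-1-n}=2(k-1)^2h_{k-1}+2k(k-1)h_k .
\label{s2}
\end{equation}
Finally, partial fractions in Eq.~(\ref{Lh}) give
\[
h(y)\,\mathcal L_yh(\omega)=\frac{\omega}{y-\omega}\,\{(1+y)\partial_y-(1+\omega)\partial_\omega\}\,h(y)h(\omega).
\]
With $r=k+l$, the coefficient of $y^{k-1}\omega^l$ is
\begin{equation}
\sum_{n<k}h_{k-1-n}\,L_nh_l
=\sum_{i=0}^{l-1}\{(r-2i)\,h_{r-i}+(r-1-2i)\,h_{r-1-i}\}\,h_i-l\,h_kh_l .
\label{s3}
\end{equation}

\begin{thebibliography}{99}
\bibitem{Lobkis}O. I. Lobkis, R. L. Weaver, and I. Rozhkov, J. Sound Vib. \textbf{237}, 281 (2000).
\bibitem{RFW}I. Rozhkov, Y. V. Fyodorov, and R. L. Weaver, Phys. Rev. E \textbf{69}, 036206 (2004); e-print cond-mat/0310400.
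\bibitem{VWZ}J. J. M. Verbaarschot, H. A. Weidenm\"uller, and M. R. Zirnbauer, Phys. Rep. \textbf{129}, 367 (1985).
\bibitem{Efetov}K. Efetov, \emph{Supersymmetry in Disorder and Chaos} (Cambridge University Press, 1997); Adv. Phys. \textbf{32}, 53 (1983).
\bibitem{Davis}E. D. Davis and D. Boos\'e, Phys. Lett. B \textbf{211}, 379 (1988); Z. Phys. A \textbf{332}, 427 (1989).
\bibitem{Kumar}A. Nock, S. Kumar, H.-J. Sommers, and T. Guhr, Ann. Phys. \textbf{342}, 103 (2014); S. Kumar, B. Dietz, T. Guhr, and A. Richter, Phys. Rev. Lett. \textbf{119}, 244102 (2017).
\bibitem{Fedeli}S. Belga Fedeli and Y. V. Fyodorov, e-print arXiv:1905.04157.
\bibitem{Review}Y. V. Fyodorov and D. V. Savin, e-print arXiv:2606.10957.
\bibitem{Verbaarschot}J. J. M. Verbaarschot, Ann. Phys. \textbf{168}, 368 (1986).
\bibitem{Kohnes}S. K\"ohnes and T. Guhr, e-print arXiv:2610.25103.
\bibitem{Decay}D. V. Savin and V. V. Sokolov, Phys. Rev. E \textbf{56}, R4911 (1997); O. I. Lobkis, I. Rozhkov, and R. L. Weaver, e-print cond-mat/0305499.
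\bibitem{FKG}C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, Commun. Math. Phys. \textbf{22}, 89 (1971); for densities, S. Karlin and Y. Rinott, J. Multivariate Anal. \textbf{10}, 467 (1980).
\bibitem{Aomoto}K. Aomoto, SIAM J. Math. Anal. \textbf{18}, 545 (1987).
\bibitem{Barlow}R. E. Barlow and F. Proschan, \emph{Statistical Theory of Reliability and Life Testing} (Holt, Rinehart and Winston, New York, 1975).
\end{thebibliography}

\end{document}
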